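# The min-max prescription beyond infinite range: Spin glass and conventional order at large coordination number

Claude

*Autonomous unpublished manuscript*

## Abstract

The free energy of an infinite-range spin glass is found by maximizing an action over replica order parameters and then minimizing over conventional ones. Does this rule survive when the sites are no longer interchangeable, as on a lattice? We prove that it does, with site-dependent order parameters and an explicit error bound, for bounded vector spins and Gaussian Hamiltonians whose mean and covariance have bounded gradients of small Gaussian width. A standard monotonicity condition is assumed, but no convexity or symmetry. The result covers interactions of bounded order on any weighted hypergraph in which each pair of sites is weakly coupled, as well as Ising models of this kind in a transverse field. We also show that the site dependence cannot be dropped: even for mean-zero couplings with a convex covariance function, a high-dimensional lattice can have a strictly lower free energy than the infinite-range model.

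## Contents

1. Introduction
2. Models with large coordination number
3. Free energy at a fixed single-replica distribution
4. Derivation of the min-max formula
5. Conclusion

A. Concavity in the covariance

B. Continuous spins

## 1 Introduction

### 1.1 Opening remarks

Most spin glass models have two kinds of order parameters. Replica order parameters $Q$ describe correlations between copies of the system, while conventional order parameters $R$ describe a single copy. Baldwin and Swingle [1] proposed that the quenched free energy is obtained from the replicated action by the "min-max" prescription

$$f=\min_R\max_Q S(R,Q). \tag{1}$$

For infinite-range Gaussian interactions with a convex covariance function, they derived a version of Eq. (1) in which the maximum runs over all random overlap structures. They asked whether their conclusions extend past infinite-range models.

The infinite-range problem is now well understood. Explicit formulas in the convex case are due to Panchenko [2] and Chen [3], and transverse fields are treated in Refs. [4,5]. After work on non-convex models in Refs. [6–9], Boursier, Chen, Ho, Issa and Mourrat [10] removed convexity for bounded vector spins of finitely many species. Their formula is a minimum over the law of one spin of a maximum over overlap paths, and it is the closest predecessor of our result. Their proof uses the fact that permutations of the sites act transitively on configurations with a given empirical measure.

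No such symmetry is available on a lattice, and the results we know of in that setting concern Ising spins. Franz and Toninelli [11] showed that Kac models with positive-definite potentials have the infinite-range free energy in the Kac limit. Pair interactions with general variance profiles, including the Edwards-Anderson model in high dimension, are studied in Refs. [12,13]. For systems *without* disorder there is a far more general theory: the mean-field approximation is accurate whenever the gradient of the Hamiltonian has low complexity [14–16].

The present paper proves a counterpart of that theory for quenched disorder, and the resulting formula is the min-max prescription. Three restrictions should be kept in mind. The disorder is Gaussian and the spins are bounded. On a lattice, the formula becomes exact only as the coordination number grows. Among quantum models we treat transverse fields, but not random interactions that fail to commute with each other.

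### 1.2 An example: two sizes of spins on a bipartite lattice

One might expect the infinite-range formula to apply unchanged on any regular graph of large degree. It does not.

Let each spin be drawn uniformly from $\{e_1\}\cup\{\pm M^{-3/4}\}^M\subset\mathbb R^M$, where $e_1$ is a unit vector. Call $e_1$ "large" and the other values "small". On a $d$-regular graph with $N$ sites, take

$$-H=\beta\,\mathcal W(\sigma),\qquad \mathcal W(\sigma)=\frac1{\sqrt d}\sum_{\text{edges }i<j}\sigma_i\cdot J_{ij}\sigma_j, \tag{2}$$

where the $J_{ij}$ are $M\times M$ matrices with independent standard Gaussian entries. On the complete graph the covariance function is proportional to $(\operatorname{tr}Q)^2$. It is convex, so the model belongs to the class of Ref. [1]. Put $a=\sqrt{2/\pi}\,M^{1/4}$.

On a bipartite graph, place large spins on one side. Each site on the other side then sees a standard Gaussian field in $\mathbb R^M$, and the best small spin gains $a$ on average. Hence $\mathbb E\max\mathcal W\ge aN/2$ for every $d$.

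On the complete graph, let $A$ be the set of large spins, with $|A|=xN$, and split $\mathcal W$ into three parts. All implied constants below are independent of $M$.

- The edges inside $A$ give at most $2^N$ Gaussians of variance at most $N$. Their expected maximum is $O(N)$.
- The edges outside $A$ give at most $2^{(M+1)N}$ Gaussians of variance at most $N/M$. Their expected maximum is also $O(N)$.
- For fixed $A$, the maximum of the remaining part over the small spins has mean $aN(1-x)\sqrt{xN/(N-1)}$. It is a $\sqrt N$-Lipschitz function of standard Gaussians, so by Gaussian concentration, maximizing over $A$ adds only $O(N)$.

Since $(1-x)\sqrt x\le 2/(3\sqrt3)<0.39$, the complete graph has $\mathbb E\max\mathcal W\le(0.39a+O(1))N$ at large $N$. Moreover, $\log Z$ differs from $\beta\max\mathcal W$ by at most $(M+1)N\log2$.

Take $M$ large and then $\beta$ large. *Every regular bipartite graph then has a quenched free energy density below the infinite-range limit, by an amount that does not vanish as $d\to\infty$.* The disorder alone favors a staggered conventional order. A prescription valid on lattices must therefore let the order parameters vary in space.

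### 1.3 Summary of results

The spins $\sigma_1,\dots,\sigma_N$ lie in the unit ball of $\mathbb R^M$. They have arbitrary reference probability measures $P_i$, which include any deterministic single-site terms. We absorb $\beta$ into $H$ and write $Z=\int e^{-H}dP$, with $P=\prod_iP_i$.

For arrays of vectors, $xy^{\mathsf T}$ denotes the array of matrices $(x_iy_i^{\mathsf T})_i$. A dot is the entrywise inner product and $|\cdot|$ is its norm. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. Unless stated otherwise, $\lesssim$ and $O(\cdot)$ hide absolute constants.

We take $H$ to be a continuous Gaussian process with

$$\mathbb E[-H(\sigma)]=G(\sigma\sigma^{\mathsf T}),\qquad \operatorname{Cov}\big(H(\sigma),H(\sigma')\big)=V(\sigma\sigma'^{\mathsf T}). \tag{3}$$

The functions $G$ and $V$ vanish at $0$ and are continuously differentiable near $\mathcal B=\{(Q_i)_i:\|Q_i\|_1\le1\}$. Ferromagnetic terms can be included in $G$ by giving the spins a constant component.

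The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{a\in T}a\cdot z$, with $z$ standard Gaussian. For some $L\ge1$ and $\omega>0$, we assume:

- **Bounded local strength.** On $\mathcal B$, $\|\nabla_iV\|\le L$ and $\|\nabla_iG\|\le L$ for every $i$.
- **Monotonicity.** If $Q,Q'\in\mathcal B$ are symmetric and $0\preceq Q_j\preceq Q'_j$ for all $j$, then $\nabla_iV(Q)$ is symmetric and $0\preceq\nabla_iV(Q)\preceq\nabla_iV(Q')$.
- **Low complexity.** The sets $\nabla V(\mathcal B)$ and $\nabla G(\mathcal B)$ have Gaussian width at most $L\omega N$.

Monotonicity holds automatically for $p$-spin interactions, convex or not (Sec. 2.1).

The conventional order parameter is a family $\mu=(\mu_i)$ of single-spin laws $\mu_i\ll P_i$, with self-overlaps $R_i=\int ss^{\mathsf T}\mu_i(ds)$. The replica order parameter is a family of non-decreasing paths $Q_i(u)$, $u\in[0,1)$, of positive semidefinite matrices with trace at most one. We treat every replica number $n\in[0,1]$:

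$$f_n=-\frac1{Nn}\log\mathbb EZ^n,\qquad f_0=-\frac1N\mathbb E\log Z. \tag{4}$$

Thus $f_0$ is the quenched free energy and $f_1$ is the annealed one.

Each $Q_i$ has a Lagrange multiplier $\Lambda_i=\sum_{l=1}^r\lambda_l\mathbf 1_{[\zeta_l,1)}$, where $r\ge0$, $n<\zeta_1<\dots<\zeta_r<1$, $\lambda_l\succeq0$ and $\|\sum_l\lambda_l\|\le L$. With independent standard Gaussian vectors $g_l$, the single-site Parisi recursion is

$$\varphi_r=\log\int e^{\sum_l(g_l\cdot\lambda_l^{1/2}s-\frac12s\cdot\lambda_ls)+h(s)}\mu_i(ds),\qquad \varphi_{l-1}=\frac1{\zeta_l}\log\mathbb E_{g_l}e^{\zeta_l\varphi_l}. \tag{5}$$

As in Ref. [10], set $\psi(\mu_i,\Lambda_i)=\sup_h[\mu_i(h)-\varphi_0]$, the supremum being over bounded $h$. Writing $D$ for relative entropy, define the action by

$$\begin{aligned}NS_n(\mu,Q,\Lambda)={}&-G(R)-\frac12V(R)+\frac12\int_n^1\big[V(Q(u))-\Lambda(u)\cdot Q(u)\big]du\\&+\sum_i\big[D(\mu_i\|P_i)+\psi(\mu_i,\Lambda_i)\big],\end{aligned} \tag{6}$$

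and let $S_n(\mu,Q)=\inf_\Lambda S_n(\mu,Q,\Lambda)$. This infimum splits into $N$ single-site problems.

**Theorem.** *Under the three assumptions above, for all $N$, $M$, $(P_i)$ and $n\in[0,1]$,*

$$\Big|f_n-\inf_\mu\sup_QS_n(\mu,Q)\Big|\lesssim L^{3/2}\min(\omega,1)^{1/12}. \tag{7}$$

Sec. 2 applies Eq. (7) to concrete models. For pair interactions on a $d$-regular graph, the error is $O(d^{-1/72})$ at fixed $L$ and $M$, uniformly in the graph. We deduce that nearest-neighbor models on the hypercubic lattice have a limiting free energy as the dimension grows. We also recover the infinite-range formula and treat transverse fields.

The proof occupies Secs. 3 and 4. In place of restricting the configurations, as in Refs. [1,10], we prescribe the entire disorder-averaged law of one replica. The resulting free energy is concave in the covariance, which extends Proposition 5.5 of Ref. [10] to systems with no symmetry. We then show that low complexity can replace symmetry in controlling the overlaps. The log-concavity of the disorder given one replica, used in Refs. [8–10], is important here as well.

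## 2 Models with large coordination number

We shall use that $f_n$ changes by $O(\sup|G-G'|+\sup|V-V'|)/N$ when $(G,V)$ is replaced by $(G',V')$. This is the usual Gaussian interpolation bound, and follows from Eq. (15) below.

### 2.1 Arbitrary hypergraphs

Let $e$ range over non-empty sets of at most $p$ sites, and take

$$V(Q)=\sum_eV_e\cdot\bigotimes_{i\in e}Q_i,\qquad G(Q)=\sum_eG_e\cdot\bigotimes_{i\in e}Q_i,\qquad V_e\succeq0. \tag{8}$$

The random part of $H$ is then $\sum_eJ_e\cdot\bigotimes_{i\in e}\sigma_i$, with independent Gaussian tensors $J_e$ of covariance $V_e$. Suppose that $\|V_e\|,\|G_e\|\le w_e$, where for some $\delta\in(0,1]$ and all $i\ne j$,

$$\sum_{e\ni i}w_e\le L,\qquad\sum_{e\ni i,j}w_e\le L\delta. \tag{9}$$

The number $1/\delta$ is an effective coordination number. It is of order $d$ on a $d$-regular graph, of the order of the interaction volume for a bounded Kac potential, and of order $N$ for the models of Ref. [1]. We claim that

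$$\Big|f_n-\inf_\mu\sup_QS_n(\mu,Q)\Big|\lesssim L^{3/2}(pM)^{1/6}\,\delta^{1/(36p)}. \tag{10}$$

Bounded local strength follows from $|V_e\cdot\bigotimes Q_i|\le w_e\prod\|Q_i\|_1$. Monotonicity holds because tensor products of positive semidefinite matrices are positive semidefinite and increase with each factor.

We bound the width by Maurey's sampling method. Put $\epsilon=M^2\delta^{1/p}$. We may assume $\epsilon\le1/3$, since otherwise Eq. (10) already follows from Eq. (7).

Given $Q\in\mathcal B$, define independent random matrices $\hat Q_i$ as follows. With probability $\epsilon|Q_{i,ab}|/M$, the only non-zero entry of $\hat Q_i$ is the $(a,b)$ entry, equal to $(M/\epsilon)\operatorname{sgn}Q_{i,ab}$. With the remaining probability, which is at least $1-\epsilon$, set $\hat Q_i=0$. Then $\mathbb E\hat Q_i=Q_i$ and $\mathbb E\|\hat Q_i\|_1^2\le\delta^{-1/p}$. Since $V$ is affine in each $Q_i$, also $\mathbb E\nabla V(\hat Q)=\nabla V(Q)$.

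In any entry of $\nabla_iV(\hat Q)$, the terms from $e$ and $e'$ are independent unless $e$ and $e'$ share a site other than $i$. The variance of the entry is therefore at most $pL^2\delta\cdot\delta^{-(p-1)/p}$, which gives

$$\mathbb E|\nabla V(\hat Q)-\nabla V(Q)|^2\le pL^2\epsilon N.$$

By Markov's inequality, some $\hat Q$ has at most $3\epsilon N$ non-zero matrices and squared error at most $3pL^2\epsilon N$. There are at most $(2\delta^{-1/p})^{3\epsilon N}$ such sparse arrays. Hence $\nabla V(\mathcal B)$ contains a net of this size and of radius $2L\sqrt{3p\epsilon N}$. Its points have norm at most $L\sqrt{MN}$ and lie in dimension $M^2N$, so

$$w(\nabla V(\mathcal B))\lesssim LN\sqrt{M\epsilon\log(2\delta^{-1/p})}+LNM\sqrt{p\epsilon}.$$

The same argument applies to $G$. We can thus take $\omega\lesssim\sqrt p\,M^2\delta^{1/(3p)}$, which proves Eq. (10).

### 2.2 Infinite range

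Suppose that all $P_i$ are equal, and that $V=N\xi(\bar Q)$ and $G=N\chi(\bar Q)$, where $\bar Q=N^{-1}\sum_iQ_i$. Assume bounded local strength and monotonicity. For bounded spins, the models of Ref. [1] have this form up to terms that stay bounded as $N\to\infty$. The gradients do not depend on the site, so we can take $\omega=(M^3/N)^{1/2}$.

In this case Eq. (7) also holds with $\mu$ and $Q$ restricted to be site-independent. Indeed, for site-independent $\mu$, the path $q$ in Eq. (25) is site-independent by symmetry. In the other direction, the multiplier in Eq. (26) is site-independent. The function $D(\mu_i\|P_i)+\psi(\mu_i,\Lambda_i)$ is convex in $\mu_i$ by Eqs. (16) and (20), so replacing the $\mu_i$ by their average does not increase the action. This recovers the single-species formula of Ref. [10], in the version with a bounded multiplier.

For the model of Eq. (2), the site-independent action is the same on every regular graph, and allowing $Q$ to vary can only raise the supremum. The example therefore shows that on bipartite graphs of large degree, no site-independent $\mu$ comes close to attaining the infimum in Eq. (7).

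### 2.3 The hypercubic lattice

Consider nearest-neighbor interactions on the torus $(\mathbb Z/\ell\mathbb Z)^d$, $\ell\ge3$, with a common reference measure. Put $V_e=V_*/d$ and $G_e=G_*/d$ on every positively oriented edge. Call the free energy $f_n^{(d)}$. For $d'\ge d$,

$$f_n^{(d')}\le f_n^{(d)}+K\big(d^{-1/72}+d/d'\big), \tag{11}$$

where $K$ depends only on $V_*$, $G_*$ and $M$. Consequently $f_n^{(d)}$ converges as $d\to\infty$. Since $K$ does not depend on $\ell$, this remains true if the thermodynamic limit is taken first.

To prove Eq. (11), delete the edges in fewer than $d$ directions and rescale the others. At a cost of order $d/d'$, this reduces the problem to $d'=jd$. Write a site as $(x^1,\dots,x^j)$, with each $x^b$ in the $d$-dimensional torus. Given $\mu$ on that torus, assign to this site the law $\mu_{x^1+\dots+x^j}$.

Varying one block $x^b$ traces out a $d$-dimensional torus carrying a translate of $\mu$. Each edge lies in one such torus and each site lies in $j$ of them. For any $Q$, the action is therefore the average of the actions of these tori, and is at most $\sup_QS_n(\mu,Q)$ in dimension $d$. Applying Eq. (10) in both dimensions completes the proof.

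### 2.4 Transverse fields

Let $-\hat H=\sum_eJ_e\prod_{i\in e}\hat\sigma_i^z+\Gamma\sum_i\hat\sigma_i^x$, with $\Gamma\ge0$. The $J_e$ are independent Gaussians with $|\mathbb EJ_e|\le w_e$ and $\operatorname{Var}J_e\le w_e$, and the weights satisfy Eq. (9). The path integral is

$$\operatorname{Tr}e^{-\hat H}=(2\cosh\Gamma)^N\int\exp\Big[\int_0^1\sum_eJ_e\prod_{i\in e}s_i(t)\,dt\Big]\nu^{N}(ds),$$

where $\nu$ is the law of a $\pm1$ path that flips at rate $\Gamma$, conditioned to be periodic.

Replace each path by the step function that samples it at $M$ equally spaced times. If $F(s)$ is the total number of flips, the mean of the exponent changes by at most $2LF(s)/M$ and its covariance by at most $2L(F(s)+F(s'))/M$.

Along the Gaussian interpolation between the two models, the Gibbs measure has expected relative entropy $O(LN)$ with respect to $\nu^N$, by integration by parts and Jensen's inequality. Since $\log\nu^N(e^F)\le e\Gamma N$, the entropy inequality gives $\mathbb E\langle F\rangle\lesssim(L+\Gamma)N$. The quenched free energy densities therefore differ by $O(L(L+\Gamma)/M)$, uniformly in $N$.

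The sampled model has the form of Eq. (8). Its spins in $\mathbb R^{M+1}$ have components $s_i(a/M)/\sqrt{2M}$ and $1/\sqrt2$, and $L$ is replaced by $(2M)^pL$. Take $M$ to be a small power of $1/\delta$. By Eq. (10), the quenched free energy density of the quantum model equals $-\log(2\cosh\Gamma)$ plus the min-max value for the sampled model, up to $K\delta^{c}$. Here $c>0$ depends only on $p$, and $K$ only on $p$, $L$ and $\Gamma$.

## 3 Free energy at a fixed single-replica distribution

In Secs. 3 and 4 the $P_i$ have finite support. No constant will depend on the size of the support, and App. B removes the restriction.

### 3.1 Standard inequalities

Call a random vector $Y$ $s$-sub-Gaussian if $\mathbb Ee^{b\cdot Y}\le e^{s^2|b|^2/2}$ for all $b$. Besides Pinsker's inequality and the Gibbs principle $\log\pi(e^f)=\max_{\pi'}[\pi'(f)-D(\pi'\|\pi)]$, we use the following results.

- **Talagrand's comparison inequality** [17, Sec. 8.6]. If $Y$ is $s$-sub-Gaussian, then $\mathbb E\sup_{a\in T}\pm a\cdot Y\lesssim s\,w(T)$. In particular, $|\mathbb E\,a\cdot Y|\lesssim s\,w(T)$ for any random $a\in T$, however it depends on $Y$. Taking convex hulls and applying linear contractions do not increase $w$.
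- **Sudakov's inequality** [17, Sec. 7.4]. A set $T$ contains an $\epsilon$-net with at most $\exp O(w(T)^2/\epsilon^2)$ points.
- **Marton's inequality** [18]. If $\pi$ is a product measure on $N$ sites, any $\pi'$ can be coupled to $\pi$ with mean Hamming distance at most $\sqrt{ND(\pi'\|\pi)/2}$.
- **The Brascamp-Lieb inequality** [19]. Under a density $e^{-W}$ with $\nabla^2W\succ0$, one has $\operatorname{Var}f\le\mathbb E[\nabla f\cdot(\nabla^2W)^{-1}\nabla f]$.

### 3.2 Definition and basic properties

A *covariance path* is a step function $C=\sum_{l=1}^rc_l\mathbf 1_{[\zeta_l,1)}$, where $0=\zeta_0<\zeta_1<\dots<\zeta_{r+1}=1$ and each $c_l(\sigma,\sigma')=v_l(\sigma)\cdot v_l(\sigma')$ is a positive semidefinite kernel. With independent standard Gaussian vectors $g_l$, put $X(\sigma)=\sum_l[g_l\cdot v_l(\sigma)-\frac12|v_l(\sigma)|^2]$ and

$$\Phi_r=\log\int e^{X+h}dP,\qquad\Phi_{l-1}=\frac1{\zeta_l}\log\mathbb E_{g_l}e^{\zeta_l\Phi_l},\qquad\Phi(C,h)=\Phi_0. \tag{12}$$

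Each $\Phi_l$ is convex in $(g_1,\dots,g_l,h)$ by Hölder's inequality. Inserting a level with $c_l=0$ changes nothing.

Let $\mathcal G_l$ be generated by $g_1,\dots,g_l$. The *Gibbs law* samples each $g_l$ given $\mathcal G_{l-1}$ with density $e^{\zeta_l(\Phi_l-\Phi_{l-1})}$, and then samples $\sigma$ with density $e^{X+h-\Phi_r}$. Relative to $P$ and the standard Gaussian measure $\gamma$, its joint density is

$$e^{X(\sigma)+h(\sigma)-\bar\Phi(g)},\qquad\bar\Phi=\sum_{l=0}^r(\zeta_{l+1}-\zeta_l)\Phi_l. \tag{13}$$

In the rest of Secs. 3 and 4, $\mathbb E$ refers to this law. Its $\sigma$-marginal is $\nabla_h\Phi$, and $\nabla_{g_l}\Phi_j=\mathbb E[v_l(\sigma)|\mathcal G_j]$ for $j\ge l$. Integrating Eq. (13) by parts in $g_l$ gives

$$\mathbb E\Big[g_l-v_l(\sigma)+\sum_{j=l}^r(\zeta_{j+1}-\zeta_j)\,\mathbb E[v_l|\mathcal G_j]\;\Big|\;\sigma,\mathcal G_{l-1}\Big]=0. \tag{14}$$

For $u\in[\zeta_l,\zeta_{l+1})$, let $\mathbb E_u$ average over two replicas that share $g_1,\dots,g_l$ and continue independently afterwards. To differentiate along a segment, use the vectors $(\sqrt{1-s}\,v_l,\sqrt s\,v'_l)$ and apply Eq. (14). This gives Guerra's interpolation formula [20]:

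$$\frac d{ds}\Phi\big((1-s)C+sC',h\big)=-\frac12\int_0^1\mathbb E_u\big[(C'-C)(u)(\sigma,\sigma')\big]du. \tag{15}$$

It extends to $s=0,1$ by continuity.

For a law $\pi$ on configurations, with single-site marginals $\pi_i$, define

$$F(\pi,C)=\inf_h\big[\Phi(C,h)-\pi(h)\big]. \tag{16}$$

This function is upper semicontinuous. By Eq. (15), it changes by at most $\frac12\sup|C-C'|$ when $C$ is replaced by $C'$, and it does not increase when a covariance path is added to $C$. In particular,

$$-D(\pi\|P)-\tfrac12\sup|C|\le F(\pi,C)\le-D(\pi\|P). \tag{17}$$

Set $h=-\infty$ off the support of $\pi$. The function being minimized is then coercive modulo constants, so the infimum is attained. At a minimizer, the Gibbs law has $\sigma$-marginal $\pi$. Conversely, every $h$ is a minimizer for its own Gibbs marginal, so $\Phi(C,h)=\max_\pi[F(\pi,C)+\pi(h)]$.

We need four further properties.

**Perturbations.** Replace $v,h$ by $v',h'$, keeping the same $g$, and let $f=X'+h'-X-h$. Then $\Phi'_r-\Phi_r=\log\mathbb E[e^f|\mathcal G_r]$, and

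$$\Phi'_{l-1}-\Phi_{l-1}=\zeta_l^{-1}\log\mathbb E[e^{\zeta_l(\Phi'_l-\Phi_l)}|\mathcal G_{l-1}].$$

Repeated use of Jensen's inequality gives $\Phi'_0-\Phi_0\ge\zeta_1^{-1}\log\mathbb E\,e^{\zeta_1\mathbb E[f|\sigma]}$.

Taking $v'=v$ shows that the minimizer in Eq. (16) is unique up to a constant. By the envelope theorem, Eq. (15) therefore holds for $F(\pi,\cdot)$ as well. The Gibbs principle also gives, for $h$ optimal for $(\pi,C)$ and any $\pi'\ll\pi$,

$$F(\pi',C')\ge F(\pi,C)+(\pi-\pi')(h)+\pi'\big(\mathbb E[X'-X|\sigma]\big)-\zeta_1^{-1}D(\pi'\|\pi). \tag{18}$$

**Regularity.** By Eq. (13), $(d\pi/dP)(\sigma)=e^{h(\sigma)}\int e^{-\bar\Phi(g+v(\sigma))}d\gamma$. Inside $\Phi_l$, shifting $g$ by $v(\sigma)$ has the same effect as adding $C(\zeta_l)(\sigma,\cdot)$ to $h$. Hence $\eta=\log(d\pi/dP)-h$ satisfies, on the support of $\pi$,

$$|\eta(\sigma)-\eta(\tilde\sigma)|\le\sup_{u,\sigma'}|C(u)(\sigma,\sigma')-C(u)(\tilde\sigma,\sigma')|. \tag{19}$$

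**Independent sites.** A multiplier $\Lambda$ defines the path $C^\Lambda(u)(\sigma,\sigma')=\Lambda(u)\cdot\sigma\sigma'^{\mathsf T}$. For the single site $i$, shifting $h$ by $\log(d\mu_i/dP_i)$ shows that

$$F_i(\mu_i,C^{\Lambda_i})=-D(\mu_i\|P_i)-\psi(\mu_i,\Lambda_i). \tag{20}$$

If $\pi=\prod_i\mu_i$, then $F(\pi,C^\Lambda)$ is the sum of these terms, because the sum of the single-site minimizers has Gibbs marginal $\pi$.

**Concavity.** *For every $\pi$, the function $F(\pi,C)$ is concave in $C$.* This is proved in App. A. Together with Eq. (15), it gives

$$F(\pi,C')\le F(\pi,C)-\frac12\int_0^1\mathbb E_u\big[(C'-C)(u)(\sigma,\sigma')\big]du, \tag{21}$$

where $\mathbb E_u$ is computed at $(\pi,C)$.

### 3.3 Factorization of the overlaps

We now show that $\mathbb E_u$ can be moved inside $V$, up to an error that involves only one replica.

Fix $k\ge4$ and take $\zeta_l=l/k$ for $l=1,\dots,k-1$. Suppose that each $v_l(\sigma)$ contains a block $B_l\sigma=(B_{l,i}\sigma_i)_i$, where the $M\times M$ matrices $B_{l,i}$ satisfy $\|B_{l,i}^{-1}\|\le2k$. The other blocks are arbitrary. Let $z_l$ be the corresponding block of $g_l$, and define

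$$y_l=B_l^{-1}z_l,\qquad m_l=\mathbb E[\sigma|\mathcal G_l],\qquad T_l(\sigma)=\mathbb E[m_l|\sigma],\qquad q_l=\mathbb E[m_lm_l^{\mathsf T}].$$

Since $m_l$ is a martingale, $q(u)=q_{\lfloor ku\rfloor}$ is an admissible replica order parameter. Note that $q(u)=\mathbb E_u[\sigma\sigma'^{\mathsf T}]$ and $q_l=\mathbb E[\sigma T_l^{\mathsf T}]$.

Let $\mathcal K$ be the convex hull of $\nabla V(\mathcal B)$, and set

$$\tau=\max_{1\le l\le k-2}\ \max_\pm\ \mathbb E\sup_{a\in\mathcal K}\pm\,a\cdot\big(\sigma T_l^{\mathsf T}-q_l\big).$$

The claim is that

$$\int_0^1\big|\mathbb E_uV(\sigma\sigma'^{\mathsf T})-V(q(u))\big|\,du\lesssim\tau+LN\big(k^{-1/2}+k^2\omega\big). \tag{22}$$

We begin with three facts about $y_l$. First, Eq. (14) becomes

$$\mathbb E\Big[y_l-\sigma+\frac1k\sum_{j=l}^{k-1}m_j\,\Big|\,\sigma,\mathcal G_{l-1}\Big]=0. \tag{23}$$

Subtracting consecutive levels gives, for $1\le l\le k-2$,

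$$\mathbb E\big[m_l-k(y_{l+1}-y_l)\,\big|\,\sigma,\mathcal G_{l-1}\big]=0. \tag{24}$$

Second, *given $\mathcal G_{l-1}$, the vector $y_l-(l/k)m_l$ is $2k$-sub-Gaussian.* Indeed, the convexity of $\Phi_l$ gives

$$\mathbb E\big[e^{b\cdot(g_l-\zeta_l\nabla_{g_l}\Phi_l)}\big|\mathcal G_{l-1}\big]\le\int e^{b\cdot g_l+\zeta_l(\Phi_l(g_l-b)-\Phi_{l-1})}d\gamma(g_l)=e^{|b|^2/2},$$

and it remains to apply $B_l^{-1}$ to the relevant block.

Third, *given $\sigma$, the vector $y_l-\mathbb E[y_l|\sigma]$ is $2k$-sub-Gaussian.* The conditional density of $g$ is proportional to $e^{g\cdot v(\sigma)-\bar\Phi(g)}d\gamma$, with $\bar\Phi$ convex. By the Brascamp-Lieb inequality, the function $x\mapsto\log\int e^{g\cdot x-\bar\Phi}d\gamma$ has Hessian between $0$ and $I$. This proves the statement, and also shows that $\mathbb E[g|\sigma]$ is a $1$-Lipschitz function of $v(\sigma)$.

To prove Eq. (22), fix $0\le l\le k-3$ and consider two replicas that share $\mathcal G_l$. Primes refer to the second replica. Write

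$$V(\sigma\sigma'^{\mathsf T})-V(q_l)=a\cdot(\sigma\sigma'^{\mathsf T}-q_l),$$

where $a=a(\sigma,\sigma')\in\mathcal K$ is the average of $\nabla V$ along the segment. Put $b_i=a_i^{\mathsf T}\sigma_i$, so that $a\cdot\sigma x^{\mathsf T}=b\cdot x$ for every $x$. Then $|b|\le L\sqrt N$. Given $\sigma$, the vector $b$ lies in the image of $\mathcal K$ under a linear contraction, a set of width at most $L\omega N$. We replace $\sigma'$ successively by $m'_{l+1}$, $m_{l+1}$ and $T_{l+1}$.

*From $\sigma'$ to $m'_{l+1}$.* For $l<j<k$, let

$$d_j=\mathbb E\,b\cdot(\sigma'-m'_j),\qquad e_j=\mathbb E\,b\cdot\big(y'_j-(j/k)m'_j\big),$$

and put $d_k=e_k=0$. Given $\mathcal G_l$, conditioning on $\sigma$ does not affect the primed branch. The second fact and Talagrand's inequality therefore give $|e_j|\lesssim kL\omega N$, while Eq. (23) gives $ke_j=jd_j+\sum_{j'=j}^{k-1}d_{j'}$. It follows that

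$$d_j-d_{j+1}=\frac k{j+1}(e_j-e_{j+1}).$$

Summation by parts yields $|d_{l+1}|\le2k\max_j|e_j|\lesssim k^2L\omega N$.

*From $m'_{l+1}$ to $m_{l+1}$.* Let $\Delta_l=\mathbb E|m_{l+1}-m_l|^2$. By Cauchy-Schwarz, $|\mathbb E\,b\cdot(m'_{l+1}-m_{l+1})|\le L\sqrt{2N\Delta_l}$.

*From $m_{l+1}$ to $T_{l+1}$.* Put $y=k(y_{l+2}-y_{l+1})$. Eq. (24) at level $l+1$ remains true after conditioning on $\sigma'$ as well. Hence

$$\mathbb E\,b\cdot(m_{l+1}-T_{l+1})=\mathbb E\,b\cdot\big(y-\mathbb E[y|\sigma]\big).$$

By the third fact and Talagrand's inequality, this is $O(k^2L\omega N)$.

What remains is $\mathbb E\,a\cdot(\sigma T_{l+1}^{\mathsf T}-q_l)$. Its absolute value is at most $\tau+L\Delta_l$, because $q_{l+1}-q_l$ is positive semidefinite with total trace $\Delta_l$. Now average over $l$, using $\sum_l\Delta_l\le N$. The two omitted levels contribute $O(LN/k)$, and Eq. (22) follows.

## 4 Derivation of the min-max formula

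Both $f_n$ and $\inf\sup S_n$ are $O(L)$, so we may assume $\omega\le1$. Set

$$k=\lceil\omega^{-1/6}\rceil+3,\qquad\mathcal E=L^{3/2}k^{-1/2},\qquad n'=\min\{1,(\lfloor kn\rfloor+1)/k\}.$$

Then $\omega\lesssim k^{-6}$ and $\mathcal E\le L^{3/2}\omega^{1/12}$.

Write $U=G+V/2$, which we also regard as the function $\sigma\mapsto U(\sigma\sigma^{\mathsf T})$. Let $C^V(u)(\sigma,\sigma')=V(\sigma\sigma'^{\mathsf T})\mathbf 1_{u\ge n'}$. By Eq. (12), $\Phi(C^V,U)=-Nf_{n'}$. By Eq. (15), $|f_n-f_{n'}|\le L/k$, with the case $n=0$ obtained as a limit.

Let $C^B$ be the covariance path generated by the vectors $B_l\sigma$ at the levels $l/k$. Denote by $B^0$ the choice $B_{l,i}=I/k$, for which $\sup|C^{B^0}|\le N/k$.

Finally, let $\mathcal L$ be the closed convex hull of $0$ and all paths $\nabla V(Q'(u))\mathbf 1_{u\ge n'}$, where $Q'$ is a replica order parameter that is constant on each interval $[l/k,(l+1)/k)$. By monotonicity, $\mathcal L$ is a compact set of admissible multipliers.

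The theorem follows from two statements.

- For every $\mu$ there is a path $q$ such that
$$f_n\le S_n(\mu,q)+O(\mathcal E). \tag{25}$$
- There is a $\mu$ such that, for every $Q$, some $\Lambda\in\mathcal L$ satisfies
$$f_n\ge S_n(\mu,Q,\Lambda)-O(\mathcal E). \tag{26}$$

Both proofs use the following observation. Suppose that $\pi$ has marginals $\mu_i$ and that

$$\sum_iD(\pi'_i\|\mu_i)\le s^2D(\pi'\|\pi)\quad\text{for all }\pi'. \tag{27}$$

Pinsker's inequality gives $|\pi'(\sigma\sigma^{\mathsf T})-R|^2\le2s^2D(\pi'\|\pi)$. By the Gibbs principle, $\sigma\sigma^{\mathsf T}-R$ is then $s$-sub-Gaussian under $\pi$. Expressing the increments of $G$ and $V$ through their averaged gradients and applying Talagrand's inequality, we obtain

$$|\pi(U)-U(R)|\lesssim sL\omega N. \tag{28}$$

### 4.1 The upper bound: product distributions

Take $\pi=\prod_i\mu_i$, which satisfies Eq. (27) with $s=1$. Consider the Gibbs law for $\pi$ and $C=C^V+C^{B^0}$, and let $q$ be its overlap path.

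We first bound $\tau$. If $\sigma$ and $\tilde\sigma$ are at Hamming distance $d_H$, then $|v(\sigma)-v(\tilde\sigma)|^2\lesssim Ld_H$. Eq. (24) and the Lipschitz property of $\mathbb E[g|\sigma]$ give $|T_l(\sigma)-T_l(\tilde\sigma)|\lesssim k^2\sqrt{Ld_H}$. For every $a\in\mathcal K$, it follows that

$$\big|a\cdot\big(\sigma T_l(\sigma)^{\mathsf T}-\tilde\sigma T_l(\tilde\sigma)^{\mathsf T}\big)\big|\lesssim L^{3/2}k^2\sqrt{Nd_H}. \tag{29}$$

By Sudakov's inequality, $\mathcal K$ contains a net of radius $L\sqrt{N/k}$ with $\exp O(k\omega^2N)$ points. Let $\theta(\sigma)$ be a net point closest to the maximizer in the definition of $\tau$. Replacing the maximizer by $\theta$ costs at most $2LN/\sqrt k$.

For each value of $\theta$, use Marton's inequality to couple $\pi(\cdot|\theta)$ to $\pi$. The average of $D(\pi(\cdot|\theta)\|\pi)$ is the entropy of $\theta$, so the mean Hamming distance is $O(\sqrt k\,\omega N)$. Eq. (29) then gives

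$$\tau\lesssim LNk^{-1/2}+L^{3/2}k^{9/4}\omega^{1/2}N\lesssim N\mathcal E.$$

We finish with a tangent-plane argument, as in Ref. [10]. For any multiplier $\Lambda$, apply Eq. (21) with $C'=C^\Lambda+C^{B^0}$, and then apply Eq. (22). Removing $C^{B^0}$ from both sides costs $O(N/k)$, so

$$-F(\pi,C^V)\le-F(\pi,C^\Lambda)+\frac12\int_n^1\big[V(q)-\Lambda\cdot q\big]du+O(N\mathcal E).$$

We also have $Nf_{n'}\le-F(\pi,C^V)-\pi(U)$. Eqs. (20) and (28) now give $f_n\le S_n(\mu,q,\Lambda)+O(\mathcal E)$. Since $q$ does not depend on $\Lambda$, this proves Eq. (25).

### 4.2 The lower bound: choosing the conventional order

The averaged Gibbs measure need not be close to a product, and it may mix phases with different conventional order. We select one phase by rewarding biased marginals. Let $\pi^0$ maximize

$$F(\pi,C^V)+\pi(U)+\frac1k\sum_iD(\pi_i\|P_i), \tag{30}$$

and let $\mu_i$ be its marginals. This is the $\mu$ of Eq. (26).

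Compare $\pi^0$ with $\pi=P$, using Eq. (17) and $\sum_iD(\mu_i\|P_i)\le D(\pi^0\|P)$. This gives $D(\pi^0\|P)\lesssim LN$. The last term of Eq. (30) is non-negative, and is therefore $O(LN/k)$ at $\pi^0$. Hence

$$-Nf_{n'}\le F(\pi^0,C^V)+\pi^0(U)+O(LN/k). \tag{31}$$

Put $\ell_i=\log(d\mu_i/dP_i)$ and $h^0=U+k^{-1}\sum_i\ell_i(\sigma_i)$. For $\pi$ supported on $\prod_i\operatorname{supp}\mu_i$, the expression in Eq. (30) equals

$$F(\pi,C^V)+\pi(h^0)+\frac1k\sum_iD(\pi_i\|\mu_i).$$

Taking $\pi$ to be the Gibbs marginal of $h^0$ shows that $F(\pi^0,C^V)+\pi^0(h^0)\ge\Phi(C^V,h^0)$. Thus $h^0$ is a minimizer in Eq. (16), and $\pi^0$ is its Gibbs marginal. This has two consequences.

First, Eq. (18) with $C'=C=C^V$, combined with the maximality of $\pi^0$, gives

$$\sum_iD(\pi_i\|\mu_i)\le k^2D(\pi\|\pi^0)\quad\text{for all }\pi. \tag{32}$$

By Eq. (28), we may therefore replace $\pi^0(U)$ by $U(R)$ in Eq. (31), with error $O(N\mathcal E)$.

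Second, changing one spin changes $U$ by at most $3L$. By Eq. (19), it changes $\log(d\pi^0/dP)-h^0$ by at most $2L$. Integrating out the other spins shows that the oscillation of $\ell_i$ on the support of $\mu_i$ obeys $\operatorname{osc}\ell_i\le5L+k^{-1}\operatorname{osc}\ell_i$. Consequently

$$\operatorname{osc}\ell_i\le10L. \tag{33}$$

### 4.3 The lower bound: removing the interactions

Fix $Q$. Replacing it by $Q(\lfloor ku\rfloor/k)$ changes the action by $O(L/k)$, uniformly in $\Lambda$, so we assume that it has this form.

We exchange $C^V$ for independent fields by a maximum principle. The idea that overlaps concentrate at an extremum comes from Mourrat [6], and the choice of direction below is a form of adaptive interpolation [21].

For $t\in[0,1]$, $\Lambda\in(1-t)\mathcal L$, arbitrary matrices $B$ and $\pi\ll\pi^0$, define

$$\begin{aligned}\mathcal J={}&F(\pi,tC^V+C^\Lambda+C^B)+\frac12\int_{n'}^1\big[tV(Q)+\Lambda\cdot Q\big]du\\&-k^3D(\pi\|\pi^0)-2|B-B^0|^2-K_0N\mathcal E\,t,\end{aligned} \tag{34}$$

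where $K_0$ is an absolute constant chosen below. Since $F$ is non-positive and upper semicontinuous, $\mathcal J$ attains its maximum. Let $(t,\Lambda,B,\pi)$ be a maximizer, with associated function $h$ and Gibbs law $\mathbb E$.

*The overlaps factorize at the maximizer.* Define

$$Y_l(\sigma)=\mathbb E[z_l-B_l\sigma|\sigma]\,\sigma^{\mathsf T}=-\frac1kB_l\sum_{j=l}^{k-1}T_j\sigma^{\mathsf T}, \tag{35}$$

where the second equality is Eq. (14). Replacing $B$ by $B+b$ gives $\mathbb E[X'-X|\sigma]\ge b\cdot Y-\frac12|b|^2$. By Eq. (18) and maximality, for all $b$ and all $\pi'\ll\pi$,

$$(\pi-\pi')\Big(h+k^3\log\frac{d\pi}{d\pi^0}\Big)+b\cdot\big[\pi'(Y)-4(B-B^0)\big]\le(k+k^3)D(\pi'\|\pi)+\frac52|b|^2. \tag{36}$$

Take $b=0$ and let $\pi'\to\pi$. Since relative entropy vanishes to second order, the function in the first term must be constant on the support of $\pi$. That term therefore vanishes for every $\pi'$.

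Next take $\pi'=\pi$ and let $b\to0$, which gives $\pi(Y)=4(B-B^0)$. By Eq. (35), $\|B_{l,i}-I/k\|\le\frac14\|B_{l,i}\|$. Hence $\|B_{l,i}-I/k\|\le1/(3k)$ and $\|B_{l,i}^{-1}\|\le2k$, as Sec. 3.3 requires.

Finally, optimizing Eq. (36) over $\pi'$ with the Gibbs principle shows that $Y-\pi(Y)$ is $\sqrt{5(k+k^3)}$-sub-Gaussian. Eq. (35) gives

$$T_l\sigma^{\mathsf T}=k\big(B_{l+1}^{-1}Y_{l+1}-B_l^{-1}Y_l\big),$$

so $\sigma T_l^{\mathsf T}-q_l$ is $O(k^{7/2})$-sub-Gaussian. Talagrand's inequality yields $\tau\lesssim k^{7/2}L\omega N$. The right-hand side of Eq. (22) is thus $O(N\mathcal E)$, with a constant that does not depend on $K_0$.

*The maximizer has $t=0$.* Suppose that $t>0$, and define

$$A(u)=\mathbf 1_{u\ge n'}\int_0^1\nabla V\big((1-x)q(u)+xQ(u)\big)dx.$$

Then $A\in\mathcal L$, and $A\cdot(Q-q)=V(Q)-V(q)$ for $u\ge n'$. By convexity of $\mathcal L$, the pair $(t-s,\Lambda+sA)$ is allowed for $0\le s\le t$. Eq. (15), applied to $F$, gives

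$$\begin{aligned}\frac{d\mathcal J}{ds}\Big|_{s=0}&=\frac12\int_{n'}^1\big[\mathbb E_uV(\sigma\sigma'^{\mathsf T})-A\cdot q-V(Q)+A\cdot Q\big]du+K_0N\mathcal E\\&=\frac12\int_{n'}^1\big[\mathbb E_uV(\sigma\sigma'^{\mathsf T})-V(q)\big]du+K_0N\mathcal E.\end{aligned}$$

By Eq. (22), this is positive once $K_0$ is large enough, which contradicts maximality.

*Evaluation at $t=0$.* Compare the maximum with the value of $\mathcal J$ at $(1,0,B^0,\pi^0)$. Removing $C^B$ can only increase $F$, so

$$F(\pi^0,C^V)+\frac12\int_{n'}^1\big[V(Q)-\Lambda\cdot Q\big]du\le F(\pi,C^\Lambda)-k^3D(\pi\|\pi^0)+O(N\mathcal E). \tag{37}$$

The left-hand side is at least $-O(LN)$ by Eq. (17), and $F(\pi,C^\Lambda)\le0$. We may assume $\mathcal E\le L$, since otherwise Eq. (26) holds trivially with $\mu=P$ and $\Lambda=0$. It follows that $D(\pi\|\pi^0)\lesssim LN/k^3$. Eq. (32) and Pinsker's inequality then give

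$$\sum_i\|\pi_i-\mu_i\|_{\rm TV}\lesssim N\sqrt{L/k}.$$

Let $h_i$ be the minimizer for $F_i(\mu_i,C^{\Lambda_i})$. By Eqs. (19) and (33), $\operatorname{osc}h_i\le12L$ on the support of $\mu_i$. Using $\sum_ih_i$ as a trial function in Eq. (16), we find

$$F(\pi,C^\Lambda)\le\sum_i\big[F_i(\mu_i,C^{\Lambda_i})+(\mu_i-\pi_i)(h_i)\big]\le\sum_iF_i(\mu_i,C^{\Lambda_i})+O(N\mathcal E).$$

Insert this bound and Eq. (20) into Eq. (37), and then use Eq. (31) with $\pi^0(U)$ replaced by $U(R)$. The result is Eq. (26), and the theorem is proved.

## 5 Conclusion

We have shown that the min-max prescription needs neither infinite range nor convexity. For bounded spins and Gaussian disorder with bounded local strength and a monotone covariance, it is accurate whenever the gradients of the mean and covariance have small Gaussian width. The order parameters must then be treated as fields, and Sec. 1.2 shows that this matters even on a translation-invariant lattice with mean-zero couplings.

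The relation between quenched and annealed free energies described in Ref. [1] carries over to these models. The annealed action $S_1(\mu)$ does not involve $Q$, and $\sup_QS_0(\mu,Q)\ge S_0(\mu,0)=S_1(\mu)$. Consider a sequence of models with $L$ fixed and $\omega\to0$. By Eq. (7), $f_0-f_1\to0$ exactly when some sequence of asymptotic minimizers of $S_1$ satisfies $\sup_QS_0(\mu,Q)-S_1(\mu)\to0$.

Several questions remain. We have not tried to optimize the exponents in Eqs. (7) and (10), and we have not determined which spatial patterns of $\mu$ are optimal on the hypercubic lattice. It would also be valuable to treat random interactions that do not commute, for which the path integral need not define a positive measure.

## A Concavity in the covariance

### A.1 One level

Let $\Omega$ be a finite set, let $\pi$ have full support on it, and put $\phi(x)=\log\sum_\sigma e^{x_\sigma}$. Let $x_c\in\mathbb R^\Omega$ be the sum of a centered Gaussian vector of covariance $c$ and an independent vector with a fixed log-concave law. We prove that

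$$\mathsf F(c)=\min_h\big[\mathbb E\phi(x_c+h)-\pi(h)\big]$$

is concave. Ref. [10] proves concavity for covariances invariant under a transitive group, using a matrix-valued Brascamp-Lieb inequality. Here the minimization over $h$ replaces the symmetry, and the scalar inequality is enough.

Gaussian interpolation shows that $\mathsf F$ is continuous, so we may take $c\succ0$. Fix the minimizer $h$ and a symmetric direction $S$. For any $\eta\in\mathbb R^\Omega$, the function

$$\Psi(s)=\mathbb E\phi(x_{c+sS}+h+s\eta)-\pi(h+s\eta)$$

touches $\mathsf F(c+sS)$ from above at $s=0$. A continuous function on an interval is concave if at every point it is touched from above by a smooth function with non-positive second derivative there. It therefore suffices to find $\eta$ with $\Psi''(0)\le0$.

Write $x=x_c+h$ and $\rho=\nabla\phi(x)$, and let $\langle\cdot\rangle$ average over independent samples from $\rho$. For a matrix $A$, let $b_A(\sigma)=\sum_{\sigma'}A(\sigma,\sigma')\rho_{\sigma'}$, and let $\tilde A$ be $A$ centered under $\rho$ in each argument. Define two positive semidefinite bilinear forms:

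$$\mathsf b(A,A')=\mathbb E\operatorname{Cov}_\rho(b_A,b_{A'}),\qquad\mathsf c(A,A')=\mathbb E\langle\tilde A\tilde A'\rangle.$$

By the heat equation, $\Psi''(0)=\mathbb E(\frac12S\cdot\nabla^2+\eta\cdot\nabla)^2\phi$. Since $\mathbf 1\cdot\nabla\phi=1$, subtracting $\frac12S(\sigma,\sigma)+\frac12S(\sigma',\sigma')$ from $S(\sigma,\sigma')$ changes nothing. We may thus assume that $S$ has zero diagonal.

With subscripts labeling samples, direct differentiation gives $S\cdot\nabla^2\phi=-\langle S_{12}\rangle$, $\eta\cdot\nabla\langle S_{12}\rangle=2\operatorname{Cov}_\rho(b_S,\eta)$, and

$$S\cdot\nabla^2\langle S_{12}\rangle=\big\langle S_{12}(2S_{12}-8S_{13}+6S_{34})\big\rangle=2\langle\tilde S^2\rangle-4\operatorname{Var}_\rho b_S.$$

Setting $A_0(\sigma,\sigma')=S(\sigma,\sigma')-\eta(\sigma)+\eta(\sigma')$, we obtain

$$\Psi''(0)=\mathsf b(A_0,A_0)-\tfrac12\mathsf c(S,S). \tag{38}$$

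Choose $\eta$ to minimize $\mathsf b(A_0,A_0)$. Then $\mathsf b(A_0,W)=0$ for every $W$ of the form $\eta'(\sigma)-\eta'(\sigma')$. These are exactly the antisymmetric matrices with $\mathsf c(W,W)=0$. By linear algebra, there is an antisymmetric $W_0$ such that

$$\mathsf c(W_0,W)=2\mathsf b(A_0,W)\quad\text{for all antisymmetric }W.$$

Put $A=A_0+W_0$ and $f=b_A(\sigma)-b_A(\sigma')$, where $\sigma,\sigma'$ are sampled from $\rho$. For every antisymmetric $W$,

$$\mathbb E\langle fW\rangle=2\mathsf b(A,W)=\mathsf c(W_0,W)+2\mathsf b(W_0,W)=\mathbb E\langle W_0W\rangle.$$

The last equality uses the orthogonal decomposition $W=b_W(\sigma)-b_W(\sigma')+\tilde W$. Since $\mathbb E[f|\sigma,\sigma']$ is antisymmetric, it equals $W_0$. Therefore

$$\mathbb E\operatorname{Var}(f|\sigma,\sigma')=2\mathsf b(A,A)-\mathbb E\langle W_0^2\rangle=2\mathsf b(A_0,A_0)+\mathsf c(W_0,W_0). \tag{39}$$

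Given $(\sigma,\sigma')$, the density of $x$ is a smooth positive log-concave function times $e^{-2\phi(x)}$. Moreover, $f=a\cdot\nabla\phi$ with $a=A(\sigma,\cdot)-A(\sigma',\cdot)$. The Brascamp-Lieb inequality gives

$$\operatorname{Var}(f|\sigma,\sigma')\le\tfrac12\mathbb E\big[a\cdot\nabla^2\phi\,a\,\big|\,\sigma,\sigma'\big].$$

(To make the Hessian strictly positive, insert $e^{-\epsilon|x|^2}$ and let $\epsilon\to0$.) Since $a\cdot\nabla^2\phi\,a=\operatorname{Var}_\rho a$, the average of the right-hand side is

$$\mathsf c(A,A)=\mathsf c(S,S)+\mathsf c(W_0,W_0).$$

Comparing with Eq. (39) gives $2\mathsf b(A_0,A_0)\le\mathsf c(S,S)$. By Eq. (38), $\Psi''(0)\le0$.

### A.2 Several levels

We use a truncation from Ref. [10]. Attach to each vertex at depth $l-1$ of an infinitely branching tree of depth $r$ a Poisson process of intensity $\zeta_le^{-\zeta_lx}dx$, whose points label its children. For a leaf $\alpha$, let $w_\alpha$ be the sum of the labels along its branch. Let $X_\alpha$ be built as in Sec. 3.2 from independent Gaussian vectors along that branch. The Ruelle cascade identity [22, Sec. 2.3] states that

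$$\Phi(C,h)=\mathbb E\log\sum_\alpha e^{w_\alpha}\int e^{X_\alpha+h}dP-\mathbb E\log\sum_\alpha e^{w_\alpha},$$

with both expectations finite.

Keep only the $m$ largest points at each vertex, in uniformly random order, and call the resulting expression $\Phi^{(m)}$. These $m$ points have a density proportional to $\exp(-\zeta_l\sum_ax_a-e^{-\zeta_l\min_ax_a})$, which is log-concave.

Apply App. A.1 to the pairs $(\alpha,\sigma)$ with $\sigma\in\operatorname{supp}\pi$, prescribing the marginal $\text{uniform}\times\pi$. The Gaussian covariance is linear in $C$. By convexity and the symmetry of the tree, the minimizing $h$ can be taken independent of $\alpha$. Absorbing $P$ and $-\frac12\sum_l|v_l|^2$ into $h$ contributes only a term affine in $C$. Hence $\inf_h[\Phi^{(m)}(C,h)-\pi(h)]$ is concave in $C$.

By monotone convergence in each expectation, $\Phi^{(m)}\to\Phi$. These functions are $1$-Lipschitz in $h$ for the supremum norm, and by Jensen's inequality they are at least $\log P(e^h)-\frac12\sup|C|$. Modulo constants, their minimizers on the support of $\pi$ therefore lie in a fixed compact set. The infima converge to $F(\pi,C)$, which is consequently concave.

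## B Continuous spins

Let the $P_i$ be arbitrary. Choose a measurable map $s\mapsto\hat s$ from the unit ball to a finite subset of it, with $|s-\hat s|\le\epsilon$, and denote images of measures by hats. At fixed $N$, the free energy for $(\hat P_i)$ tends to the one for $(P_i)$ as $\epsilon\to0$. This follows by dominated convergence, since $H$ is continuous and its supremum has Gaussian tails.

The derivation of Eq. (15) applies to any reference measure when the vectors $v_l$ are bounded and finite-dimensional. Replacing $s$ by $\hat s$ in the terms of Eq. (5) that contain $\lambda_l$ therefore changes $\varphi_0$ by at most $L\epsilon$, uniformly in $h$ and $\Lambda_i$. After this replacement, averaging $h$ over the cells of the rounding map preserves $\mu_i(h)$ and does not increase $\varphi_0$. Thus

$$|\psi(\mu_i,\Lambda_i)-\psi(\hat\mu_i,\Lambda_i)|\le L\epsilon.$$

The term $U(R)/N$ changes by $O(L\epsilon)$. Finally, $D(\hat\mu_i\|\hat P_i)\le D(\mu_i\|P_i)$, and every law absolutely continuous with respect to $\hat P_i$ is the image of some $\mu_i$ for which equality holds.

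The two min-max values therefore differ by $O(L\epsilon)$, and the same is true of their site-independent versions. Letting $\epsilon\to0$ extends Eq. (7) and the result of Sec. 2.2 to arbitrary reference measures.
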